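\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GH}{{\pi^{\mathrm{GH}}}}

\title{One-sided errors give a short capability proof\\ for Golden Handcuffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian reinforcement learner can be made cautious by handing control to a mentor whenever its predicted value is low. The capability theorem of Ebtekar and Cohen states that their Golden Handcuffs agent, which is built this way, still competes with its best mentor. We give a short proof of that theorem, with its stated constants, from Pinsker's inequality and the chain rule for relative entropy. We bound two one-sided errors of the predicted value. (i)~\emph{Overestimating the agent:} this error obeys a one-step contraction. Safety overrides do not enter it, because they happen only when the prediction is too low. (ii)~\emph{Underestimating a mentor:} this error is paid for by the information gathered in disjoint rollouts. The argument avoids an invalid inequality in the original proof. It also shows that another exploration schedule lowers the bound on squared regret from $O(T^{2/3}\log T)$ to $O(\sqrt T\log T)$.
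\end{abstract}

\section{Introduction}

In a general environment, any part of the past may affect the future, and a mistake may be permanent. A Bayesian agent in such an environment learns to predict the results of its own behavior \citep{hutter2005}, but it may never discover that other behavior would do better \citep{leike2015}. Trusted mentors can supply the missing experience.

The Golden Handcuffs agent of \citet{ebtekar2026} uses mentors in two ways. At random times, it lets one of them act for a stretch of steps, called a rollout. It also yields for a single step whenever its Bayes-optimal value is at most $-1$, which can happen because its prior allows negative rewards that the true environment never pays. Their main theorem bounds the expected sum of the agent's squared shortfalls against the best mentor by $O(T^{2/3}\log T)$.

Much of the original proof is spent on the safety override. It constructs a family of conditioned mixtures to control the agent's belief in negative rewards at each lag. From these it bounds the agent's belief in future overrides, and then the subjective value that those overrides cost.

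We show that all of this can be omitted. To compare the agent with a mentor, it suffices that the predicted value is seldom far \emph{below} the mentor's true value, and seldom far \emph{above} the agent's true value. The first statement does not involve the override. For the second, observe that when the override fires, the prediction is negative and the true value is not. The error to be bounded is then exactly zero. What remains is a one-step recursion under the true environment and one application of Pinsker's inequality to each rollout.

After reviewing earlier work in Section~\ref{sec:related}, we fix notation in Section~\ref{sec:notation} and recall the agent in Section~\ref{sec:agent}. Section~\ref{sec:capability} states the theorem and the estimates behind it. Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{apx:proofs} contains the complete proofs.

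\section{Related work}
\label{sec:related}

The cumulative relative entropy between the truth and a Bayesian mixture is at most the logarithm of the inverse prior weight of the truth. This bound goes back to \citet{solomonoff1978}; see also \citet{hutter2003}. Converting prediction error into value error is also standard, either through a distance between trajectory laws \citep{leike2016} or through the simulation lemma \citep{kearns2002}. Our Lemma~\ref{lem:over} is a one-sided form of the usual Bellman recursion for the latter.

\citet{cohen2019} charge exploration to a finite supply of information, and \citet{cohen2020bomai} do so for episodes led by a mentor. Our Lemma~\ref{lem:under} uses this idea. Dividing a squared error by the exploration probability, as we do there, is familiar from the analysis of $\varepsilon$-greedy algorithms \citep{foster2023}.

Among other mentored agents, that of \citet{kosoy2019} has a regret bound in finite Markov decision processes with traps. The pessimistic agent of \citet{cohen2020pessimism} asymptotically matches its mentor in general environments, and its analysis also includes a proof that low-value overrides eventually stop. \citet{suwandi2026} studies whether the Golden Handcuffs override survives approximation of the mixture, which is a different question from ours.

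The closest work is \citet{ebtekar2026}, which contains the only earlier argument for Theorem~\ref{thm:capability} that we know of. The agent and the statement are theirs. We also keep several of their steps: comparing values through $V_\xi^*$, truncating the mentor's return at the rollout length, charging one unit per step inside a rollout, and the final uses of Jensen's and Markov's inequalities. We use none of their lemmas.

\section{Notation}
\label{sec:notation}

Actions, observations and rewards come from countable sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[-L,1]$, where $L\ge0$. Step $t$ produces $h_t=a_to_tr_t$, and $h_{<t}:=h_1\ldots h_{t-1}$. A policy $\pi$ draws $a_t$ from $\pi(\cdot\mid h_{<t})$, and an environment $\nu$ draws the percept $o_tr_t$ from $\nu(\cdot\mid h_{<t}a_t)$. Together they define $\mathbb P_\nu^\pi$ and $\E_\nu^\pi$. We put
\[
\nu(or_{1:t}\parallel a_{1:t}):=\prod_{s=1}^t\nu(o_sr_s\mid h_{<s}a_s).
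\]

Environments other than the true one, $\mu$, may be semimeasures. As in \citet{ebtekar2026}, missing probability ends the interaction, and missing rewards count as $0$. We assign this probability to an extra absorbing percept with reward $0$, so that every environment becomes a probability kernel.

For a discount factor $\gamma\in(0,1)$, the value of $\pi$ in $\nu$ is
\[
V_\nu^\pi(h_{<t}):=\E_\nu^\pi\Big[(1-\gamma)\sum_{s=0}^\infty\gamma^sr_{t+s}\,\Big|\,h_{<t}\Big]\in[-L,1].
\]
We write $x^+:=\max(0,x)$, use $\ind(\cdot)$ for indicators, and set $\max\emptyset:=-\infty$. The relative entropy $\KL$ uses the natural logarithm $\ln$, while $\log$ has base two. Pinsker's inequality \citep{cover2006} says that the total variation distance between probability distributions $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)/2}$. Equivalently, every function $f$ with values in $[-L,1]$ satisfies
\begin{equation}
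\label{eq:pinsker}
|\E_Pf-\E_Qf|\le(L+1)\sqrt{\KL(P\|Q)/2}.
\end{equation}

\section{Agent definition}
\label{sec:agent}

The agent's model $\xi$ is a countable mixture of environments in which $\mu$ has weight $w_\mu>0$. The only property of the mixture that we need is
\begin{equation}
\label{eq:dominance}
\xi(or_{1:t}\parallel a_{1:t})\ge w_\mu\,\mu(or_{1:t}\parallel a_{1:t}).
\end{equation}
Let $\pi_\xi^*$ be a $\xi$-optimal policy, with value $V_\xi^*=\max_\pi V_\xi^\pi$. The agent has a set $\mathcal T$ of mentor policies, whose weights $w_\tau$ sum to one. Its schedule consists of a non-increasing exploration probability $\eta(t)\in(0,1]$ and a rollout length $H(t)\ge0$. A fractional length is rounded up to a whole number of steps.

The policy $\GH$ has an internal state $\sigma_t$. If a rollout begun before step $t$ is still running, then $\sigma_t$ records its mentor and its remaining length, and that mentor acts. Otherwise $\sigma_t=0$, and the agent tosses a fresh coin $B_t$, which equals $1$ with probability $\eta(t)$.
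\begin{itemize}
\item If $B_t=1$, it draws a mentor $\tau$ with probability $w_\tau$ and gives it the steps $t,\ldots,t+\lceil H(t)\rceil-1$. (If $H(t)=0$, the rollout is empty and $\pi_\xi^*$ acts.)
\item If $B_t=0$ and $V_\xi^*(h_{<t})\le-1$, an arbitrarily designated mentor acts for this step only. This is the \emph{safety override}.
\item If $B_t=0$ and $V_\xi^*(h_{<t})>-1$, then $\pi_\xi^*$ acts.
\end{itemize}
In the last two cases, $\sigma_{t+1}=0$. We set $B_t:=0$ when $\sigma_t\ne0$. This is Algorithm~1 of \citet{ebtekar2026}, with the coin given a name.

\section{Capability analysis}
\label{sec:capability}

Write $\E:=\E_\mu^\GH$ and $\E_t:=\E[\,\cdot\mid h_{<t},\sigma_t]$, and let $\mathcal T_\epsilon:=\{\tau\in\mathcal T:w_\tau\ge\epsilon\}$. We compare three values:
\[
M_t^\epsilon:=\max_{\tau\in\mathcal T_\epsilon}V_\mu^\tau(h_{<t}),\qquad
U_t:=V_\xi^*(h_{<t}),\qquad
V_t:=V_\mu^\GH(h_{<t},\sigma_t).
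\]
These are the true value of the best mentor, the agent's prediction, and the agent's true value given its state. Thus $V_t=\E_t[(1-\gamma)\sum_{s\ge0}\gamma^sr_{t+s}]$ and $V_\mu^\GH(h_{<t})=\E[V_t\mid h_{<t}]$. Define the squared regret
\[
R_T:=\E\sum_{t=1}^T\big((M_t^\epsilon-V_t)^+\big)^2 .
\]

\begin{theorem}[Capability; \citealp{ebtekar2026}]
\label{thm:capability}
Let $H(t)=\frac{\ln t}{6(1-\gamma)}$ and $\eta(t)=t^{-1/3}$, and assume that $\mathbb P_\mu^\GH(\forall t,\ r_t\ge0)=1$. For every $\epsilon>0$ and $T\ge1$,
\begin{equation}
\label{eq:first}
\E\sum_{t=1}^T\Big(\max_{\tau\in\mathcal T_\epsilon\cup\{\GH\}}V_\mu^\tau(h_{<t})-V_\mu^\GH(h_{<t})\Big)^2\le R_T
\end{equation}
and
\begin{equation}
\label{eq:main}
\begin{split}
R_T\le{}&\frac{T^{2/3}\ln T}{4(1-\gamma)}
+\frac{12(L+1)^2}{(1-\gamma)^2}T^{1/3}
+\frac{8L(L+1)^2}{(1-\gamma)^3}\ln\frac1{w_\mu}\\
&+\frac{4(L+2)^2}{\epsilon^2}T^{2/3}\ln\frac1{w_\mu}
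+6(L+1)^2T^{2/3}.
\end{split}
\end{equation}
Furthermore, for every $\epsilon>0$,
\begin{equation}
\label{eq:limit}
\lim_{T\to\infty}\frac{\E\big[\#\{t\le T:\ M_t^{\epsilon/\log T}-V_\mu^\GH(h_{<t})\ge\epsilon\}\big]}{T^{\frac23+\epsilon}}=0.
\end{equation}
\end{theorem}

We state the ingredients here and prove them in Appendix~\ref{apx:proofs}. They hold for every schedule, and we keep the assumption of non-negative rewards throughout. The two one-sided errors of the prediction are
\[
X_t:=\ind(\sigma_t=0)\,(U_t-V_t)^+,\qquad
Y_t:=\ind(\sigma_t=0)\,(M_t^\epsilon-U_t)^+ .
\]
Since $V_t\ge0$ almost surely, both $X_t$ and $(M_t^\epsilon-V_t)^+$ are at most $1$. When $\sigma_t=0$, the latter is also at most $X_t+Y_t$. Hence
\begin{equation}
\label{eq:split}
\big((M_t^\epsilon-V_t)^+\big)^2\le\ind(\sigma_t\ne0)+2X_t^2+2Y_t^2 .
\end{equation}
We charge both errors to the one-step divergences
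\[
\kappa_t:=\KL\big(\mu(\cdot\mid h_{<t}a_t)\,\big\|\,\xi(\cdot\mid h_{<t}a_t)\big)\ge0,
\]
using two classical facts.

\begin{lemma}[Prediction]
\label{lem:prediction}
Every policy $\pi$, including $\GH$, satisfies
\begin{equation}
\label{eq:budget}
\E_\mu^\pi\sum_{t=1}^\infty\kappa_t\le\ln\frac1{w_\mu}.
\end{equation}
If $h_{<t}$ has positive likelihood under $\mu$, and $f$ is a function of $h_{<t+n}$ with values in $[-L,1]$, then
\begin{equation}
\label{eq:transfer}
\big|\E_\mu^\pi[f\mid h_{<t}]-\E_\xi^\pi[f\mid h_{<t}]\big|
\le(L+1)\sqrt{\tfrac12\,\E_\mu^\pi[\kappa_t+\dots+\kappa_{t+n-1}\mid h_{<t}]}.
\end{equation}
\end{lemma}

The first error can be positive only when the override is off. Unless a rollout begins, the agent then takes the very action on which its prediction is based.

\begin{lemma}[Overestimating the agent]
\label{lem:over}
\[
\E\sum_{t=1}^TX_t^2\le\frac1{(1-\gamma)^2}\Big(1+2\sum_{t=1}^T\eta(t)^2+(L+1)^2\ln\frac1{w_\mu}\Big).
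\]
\end{lemma}

Up to truncation, the second error can be large only if $\xi$ mispredicts the rollout of some mentor in $\mathcal T_\epsilon$. That rollout is actually run with probability at least $\epsilon\eta(t)$.

\begin{lemma}[Underestimating a mentor]
\label{lem:under}
\[
\E\sum_{t=1}^TY_t^2\le(L+1)^2\Big(\frac1{\epsilon\eta(T)}\ln\frac1{w_\mu}+2\sum_{t=1}^T\gamma^{2H(t)}\Big).
\]
\end{lemma}

Theorem~\ref{thm:capability} follows by inserting its schedule into these bounds. A schedule with less exploration gives a better rate.

\begin{corollary}
\label{cor:sqrt}
Let $H(t)=\frac{\ln t}{4(1-\gamma)}$ and $\eta(t)=t^{-1/2}$, and assume that $\mathbb P_\mu^\GH(\forall t,\ r_t\ge0)=1$. Then $R_T=O(\sqrt T\log T)$ for fixed $\gamma,L,w_\mu,\epsilon$, and \eqref{eq:limit} holds with $\frac12$ in place of $\frac23$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The original argument passes through $V_\xi^\GH$, the subjective value of the full agent. It must therefore account for overrides in every future that $\xi$ considers possible, which is the purpose of Lemma~2 and Theorem~3 of \citet{ebtekar2026}. We never evaluate $\GH$ under $\xi$. Their count of overrides is still useful for measuring the mentors' workload, but capability does not depend on it. Indeed, our proof applies unchanged to any one-step override that fires only when $V_\xi^*(h_{<t})\le0$.

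Our proof also closes a gap. The appendix of the April 2026 version of their paper uses the inequality
\[
\E\sum_{t=1}^Td_\infty\big(\mathbb P_\mu^\GH,\mathbb P_\xi^\GH\mid h_{<t},\sigma_t\big)^2\le\ln\frac1{w_\mu},
\]
where $d_\infty$ is the total variation distance between the conditional laws of the entire future. This inequality is false in general. Take a single action and a single observation. Let $\mu$ always pay $1$, let $\nu$ pay $1$ before step $N$ and $0$ from then on, and give each weight $\frac12$. At every $t\le N$, the event $r_N=0$ has conditional probability $0$ under $\mu$ and $\frac12$ under $\xi$. For $T=N\ge3$, the left side is thus at least $N/4>\ln2$. The example does not contradict their theorem. We avoid the difficulty by comparing $\mu$ and $\xi$ only on single steps and on disjoint rollouts, so that each of Lemmas~\ref{lem:over} and~\ref{lem:under} uses each $\kappa_t$ at most once.

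The limitations of the theorem remain. Mentors are evaluated from the histories that the agent actually reaches, and the agent is incomputable when $\xi$ is universal. We do not claim that the rate in Corollary~\ref{cor:sqrt} is optimal. The separate safety theorem of \citet{ebtekar2026} has a short proof that is independent of capability, and we have not revisited it.

\section{Conclusion}
\label{sec:conclusion}

An override that fires only when the agent underestimates itself needs no accounting in a capability proof. With this observation, the Golden Handcuffs bound follows from (i) a one-step contraction for the agent and (ii) the disjointness of mentor rollouts. A natural next question is which rate the best exploration schedule attains.

\appendix

\section{Capability proofs}
\label{apx:proofs}

Relations between random variables below hold almost surely.

\begin{proof}[Proof of Lemma~\ref{lem:prediction}]
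Given everything that precedes it, the percept $o_tr_t$ has law $\mu(\cdot\mid h_{<t}a_t)$. So by \eqref{eq:dominance}, for every $N$,
\[
\E_\mu^\pi\sum_{t=1}^N\kappa_t
=\E_\mu^\pi\ln\frac{\mu(or_{1:N}\parallel a_{1:N})}{\xi(or_{1:N}\parallel a_{1:N})}
\le\ln\frac1{w_\mu}.
\]
Letting $N\to\infty$ gives \eqref{eq:budget}. Next, let $P$ and $Q$ be the laws of the $n$ steps following $h_{<t}$ under $\mathbb P_\mu^\pi$ and $\mathbb P_\xi^\pi$. The action probabilities cancel in $P/Q$, so the same computation gives the chain rule
\[
\KL(P\|Q)=\E_\mu^\pi[\kappa_t+\dots+\kappa_{t+n-1}\mid h_{<t}].
\]
Now \eqref{eq:transfer} is Pinsker's inequality \eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
We claim that
\begin{equation}
\label{eq:recursion}
X_t\le\E_t\Big[\eta(t)+(L+1)\sqrt{\kappa_t/2}+\gamma X_{t+1}\Big].
\end{equation}
This is clear if $X_t=0$. Otherwise $\sigma_t=0$ and $U_t>V_t\ge0$, so \emph{the safety override is off}. By the Bellman equation for $V_t$,
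\[
X_t=\E_t[Z],\qquad\text{where }Z:=U_t-(1-\gamma)r_t-\gamma V_{t+1}\le1 .
\]
The event $B_t=1$ contributes at most $\eta(t)$ to this expectation.

If $B_t=0$, then $\sigma_{t+1}=0$ and $a_t$ is $\xi$-optimal. By the Bellman optimality equation, $U_t$ is then the mean of
\[
f:=(1-\gamma)r_t+\gamma U_{t+1}\in[-L,1]
\]
under $\xi(\cdot\mid h_{<t}a_t)$. Moreover,
\[
Z=(U_t-f)+\gamma(U_{t+1}-V_{t+1})\le(U_t-f)+\gamma X_{t+1}.
\]
By \eqref{eq:pinsker}, the mean of $U_t-f$ under $\mu(\cdot\mid h_{<t}a_t)$ is at most $(L+1)\sqrt{\kappa_t/2}$. Since this quantity and $X_{t+1}$ are non-negative, the event $B_t=0$ contributes at most $\E_t[(L+1)\sqrt{\kappa_t/2}+\gamma X_{t+1}]$. This proves \eqref{eq:recursion}.

Square \eqref{eq:recursion} and apply Jensen's inequality. Then use the convexity bound $(x+\gamma y)^2\le\frac{x^2}{1-\gamma}+\gamma y^2$, with $x=\eta(t)+(L+1)\sqrt{\kappa_t/2}$ and $y=X_{t+1}$, to get
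\[
\E X_t^2\le\frac{2\eta(t)^2+(L+1)^2\,\E\kappa_t}{1-\gamma}+\gamma\,\E X_{t+1}^2 .
\]
Let $S:=\sum_{t=1}^T\E X_t^2$. Summing over $t\le T$, and using \eqref{eq:budget} and $X_{T+1}\le1$,
\[
S\le\frac1{1-\gamma}\Big(2\sum_{t=1}^T\eta(t)^2+(L+1)^2\ln\frac1{w_\mu}\Big)+\gamma(S+1).
\]
Solving for $S$ gives the lemma, as $\gamma(1-\gamma)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:under}]
Fix $t\le T$, and put $n:=\lceil H(t)\rceil$ and $K_t:=\kappa_t+\dots+\kappa_{t+n-1}$. Suppose that $\sigma_t=0$ and $\tau\in\mathcal T_\epsilon$. Apply \eqref{eq:transfer} to the truncated return $(1-\gamma)\sum_{s=0}^{n-1}\gamma^sr_{t+s}$. The rest of the return lies in $[-L\gamma^n,\gamma^n]$, so
\[
V_\mu^\tau(h_{<t})-U_t
\le V_\mu^\tau(h_{<t})-V_\xi^\tau(h_{<t})
\le(L+1)\Big(\sqrt{\tfrac12\,\E_\mu^\tau[K_t\mid h_{<t}]}+\gamma^{H(t)}\Big).
\]
With probability $\eta(t)w_\tau\ge\epsilon\eta(T)$, we have $B_t=1$ and the next $n$ steps go to $\tau$. Therefore
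\[
\epsilon\eta(T)\,\E_\mu^\tau[K_t\mid h_{<t}]\le\E_t[B_tK_t].
\]
The right side does not depend on $\tau$, so the two displays give
\[
Y_t^2\le(L+1)^2\Big(\frac{\E_t[B_tK_t]}{\epsilon\eta(T)}+2\gamma^{2H(t)}\Big).
\]
This also holds if $\sigma_t\ne0$ or $\mathcal T_\epsilon=\emptyset$, since then $Y_t=0$. Rollouts never overlap, so $\sum_tB_tK_t\le\sum_t\kappa_t$. Sum over $t\le T$, take expectations, and apply \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capability}]
The $t$-th summand on the left of \eqref{eq:first} equals $\big((\E[M_t^\epsilon-V_t\mid h_{<t}])^+\big)^2$. So \eqref{eq:first} is Jensen's inequality for $x\mapsto(x^+)^2$.

A rollout begun at step $t$ makes the state nonzero at $(\lceil H(t)\rceil-1)^+\le H(t)$ later steps, and $\E B_t\le\eta(t)$. Hence \eqref{eq:split} and Lemmas~\ref{lem:over} and~\ref{lem:under} give, for any schedule,
\begin{equation}
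\label{eq:general}
\begin{split}
R_T\le{}&\sum_{t=1}^T\eta(t)H(t)
+\frac{2+4\sum_{t=1}^T\eta(t)^2}{(1-\gamma)^2}
+4(L+1)^2\sum_{t=1}^T\gamma^{2H(t)}\\
&+2(L+1)^2\Big[\frac1{(1-\gamma)^2}+\frac1{\epsilon\eta(T)}\Big]\ln\frac1{w_\mu}.
\end{split}
\end{equation}
For the schedule of the theorem, $\gamma^{2H(t)}\le e^{-2(1-\gamma)H(t)}=t^{-1/3}$. Comparison with integrals gives $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$ and $\sum_{t\le T}t^{-2/3}\le3T^{1/3}-2$. Thus
\begin{equation}
\label{eq:sharp}
\begin{split}
R_T\le{}&\frac{T^{2/3}\ln T}{4(1-\gamma)}
+\frac{12\,T^{1/3}}{(1-\gamma)^2}
+6(L+1)^2T^{2/3}\\
&+2(L+1)^2\Big[\frac1{(1-\gamma)^2}+\frac{T^{1/3}}\epsilon\Big]\ln\frac1{w_\mu}.
\end{split}
\end{equation}

To deduce \eqref{eq:main}, we may assume $\epsilon\le1$, since otherwise $\mathcal T_\epsilon=\emptyset$ and $R_T=0$. If $(1-\gamma)^{-2}\le T^{2/3}$, the square bracket in \eqref{eq:sharp} is at most $2T^{2/3}/\epsilon^2$, and \eqref{eq:main} follows. If $(1-\gamma)^{-2}>T^{2/3}$, the second term of \eqref{eq:main} alone exceeds the trivial bound $R_T\le T$. The third term of \eqref{eq:main} is not needed in either case.

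Finally, the agent does not depend on $\epsilon$, so for each $T\ge2$ we may apply \eqref{eq:first} and \eqref{eq:sharp} with $\epsilon/\log T$ in place of $\epsilon$. The resulting bound is $O(T^{2/3}\log T)$. Every step counted in \eqref{eq:limit} contributes at least $\epsilon^2$ to the sum in \eqref{eq:first}. The expected count is therefore $O(T^{2/3}\log T)$ as well, which proves \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Now $\gamma^{2H(t)}\le t^{-1/2}$, while $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\ln T$. So \eqref{eq:general} gives $R_T=O\big(\sqrt T(\log T+1/\epsilon)\big)$, with a constant depending only on $\gamma$, $L$ and $w_\mu$. The limit follows as in the last paragraph of the previous proof.
\end{proof}

\end{document}
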